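# Example memory can replace neither forgetting nor a single bit

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded example memory learner processes a text incrementally and stores a finite set of data items. It is called cumulative if this set never shrinks. Carlucci, Jain and Stephan showed that cumulative learners with two cells are weaker than unrestricted learners with two cells, and asked what happens for arbitrary ordinal bounds. We prove that no memory bound compensates for being cumulative. There is an indexed family, learnable with three cells, for which every cumulative learner, computable or not, stores $n-O(1)$ items on some inputs of each length $n$. This is the first step of a strict hierarchy: the same gap separates learners whose memory may shrink by $d+1$ items per step from those whose memory may shrink by $d$. We also prove that the unrestricted model is unstable. Seven cells and one extra bit suffice for a family on which every learner without the bit must store $n-O(1)$ items. Finally, we determine all memory bounds at which a given limit on forgetting is restrictive. In particular, cumulative memory restricts learning exactly for the ordinal bounds $\alpha\geq 2$.

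*Keywords:* Inductive Inference, Bounded Example Memory, Constructive Ordinals, Ramsey Theory

## 1. Introduction

A learner that receives data one item at a time, and has room for only a few items, must keep deciding what to throw away. One would expect that nothing is gained by discarding an item before its place is needed. One would also expect a somewhat larger store to make up for any small difference in bookkeeping. Both expectations turn out to fail, by the largest possible margin, in the standard model of learning with stored examples.

That model was introduced by Lange and Zeugmann [11] within Gold's theory of learning in the limit [7]. The learner has access to its previous conjecture, the current datum and a set of at most $k$ earlier data. The resulting criteria $\mathbf{Bem}_k$ become strictly stronger as $k$ grows. They have been compared with feedback queries [6] and with temporary storage [10], and memory bounds have recently been studied for language generation [8]. Carlucci [3] and Carlucci, Jain and Stephan [5] replaced $k$ by a notation $a$ for a constructive ordinal, which is counted down whenever the memory reaches a new maximal size. By [5], these criteria $\mathbf{OBem}_a$ increase strictly along the paths of Kleene's $\mathcal O$.

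The closest earlier result concerns *cumulative* learners, whose memory never shrinks. Theorem 18 of [5] gives a class that can be learned with two cells, but not cumulatively with two cells. Its authors indicate how to adapt the argument to bounds of the form $\alpha+2$, and ask whether cumulative memory is restrictive for all ordinal bounds. Their separation leaves open the possibility that one further cell always repairs the damage. In that case the restriction would be harmless at limit ordinals.

We show that no number of further cells repairs it. Say that a learner *hoards* if it stores $n-O(1)$ items on suitable inputs of each length $n$. Call it *$d$-forgetful* if its memory shrinks by at most $d$ items per step. Our first main result (Theorem 13) gives, for each $d$, a class that has a $(d+1)$-forgetful learner with $d+3$ cells, although all its $d$-forgetful learners hoard. For $d=0$, three ordinary cells thus accomplish a task that is beyond cumulative learners with any ordinal bound.

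The three-cell strategy is easy to describe. It stores the least datum, the greatest datum, and the datum that was greatest when the current least one arrived. Right after a new minimum the last two coincide, so one cell is vacant. The vacancy reminds the learner to retain the present maximum when the next one arrives. A cumulative learner cannot leave itself this reminder. It cannot keep writing it into its conjecture either, since conjectures must converge.

Our second main result (Theorem 14) concerns learners that may forget at will. It gives a class that can be learned with seven cells and one rewritable bit, although every learner without the bit hoards. So this class lies outside the whole hierarchy of [5]. By contrast, such a bit is of no use to a learner that stores no examples [4, 9].

Two further arguments handle the smallest memory bounds and yield a complete answer to the question from [5]. Being $d$-forgetful restricts learning with ordinal bound $\alpha$ if and only if $\alpha\geq d+2$, whatever notation is used for $\alpha$ (Theorem 17).

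The lower bounds of [11] and [5] rest on counting memory contents, directly or through Kolmogorov complexity. In our main results the losing learner has far more possible memory contents than the winning one, so a different method is needed. We use the theorem of Nešetřil and Rödl and of Abramson and Harrington to make the learner depend only on the order of its data. We then present a graph in which every edge joins two vertices that the learner never holds together, while our strategy meets an edge in *every* order of presentation. The use of Ramsey theory to force order-invariant behaviour follows Yao [15]. From [5] we borrow the division of data into levels, and the use of a datum of lower level as a marker.

## 2. Preliminaries

We fix notation and state the combinatorial theorem on which the lower bounds rest.

### 2.1. Notation and terminology

For recursion theory we refer to [14]. We write $\mathbf N$ for the natural numbers, $\langle\cdot,\cdot\rangle$ for a computable bijective pairing, and $W_j$ for the $j$-th r.e. set. The function $\mathsf{pad}$ is computable and injective, with $W_{\mathsf{pad}(j,y)}=W_j$. Finite sets are identified with their canonical indices. For a notation $a$ in Kleene's system $\mathcal O$, the ordinal denoted by $a$ is $\mathcal O[a]$. The unique notation for $k\in\mathbf N$ is $\underline k$, and $\underline k<_{\mathcal O}a$ whenever $k<\mathcal O[a]$.

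The *content* of a sequence over $\mathbf N\cup\{\#\}$ is the set of numbers in it. The sequence is *in* $L$ if its content is a subset of $L$. A *text* for $L$ is an infinite sequence with content $L$. A *listing* of a finite set $D$ is a finite sequence of members of $D$ in which each occurs at least once. An *indexed family* is a class of languages that has an enumeration with uniformly decidable membership.

The *rank* of an element $x$ of a finite linearly ordered set is the number of elements that are at most $x$.

### 2.2. Ordered graphs and Ramsey theory

An *$(r,m)$-graph* is a linearly ordered set whose $r$-element subsets carry labels from $\{1,\dots,m\}$. Isomorphisms preserve the order and the labels. A *copy* of $H$ is a subset that is isomorphic to $H$ under the induced structure. The $(2,2)$-graphs are the ordered graphs. A set of vertices of a graph is *independent* if it contains no edge.

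Fix a computable $(r,m)$-graph $G_{r,m}$ on $\mathbf N$ that contains a copy of every finite one. It can be obtained by placing the finite ones on consecutive intervals and giving all other $r$-element sets the label 1. We write $G$ for $G_{2,2}$.

**Theorem 1 (Nešetřil and Rödl [12, 13], Abramson and Harrington [1]).** *For all finite $(r,m)$-graphs $A$ and $H$ and every $c\ge 1$, there is a finite $(r,m)$-graph $H^*$ with the following property. Whenever the copies of $A$ in $H^*$ are coloured with $c$ colours, there is a copy of $H$ in $H^*$ in which all copies of $A$ have the same colour.*

Applying the theorem once for each isomorphism type of a subset of $H$, and embedding the result in $G_{r,m}$, gives the form we need.

**Corollary 2.** *Colour the finite subsets of $G_{r,m}$, using finitely many colours for each cardinality. Then every finite $(r,m)$-graph has a copy in $G_{r,m}$ in which isomorphic subsets have the same colour.*

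## 3. Learning with Bounded Forgetting

Our lower bounds do not depend on computability, so we leave it out of the basic definition.

**Definition 3 (Example Memory Learner, after [11]).** A *learner* consists of an initial conjecture $j_0$ and a partial function $N$. On a text $x_1,x_2,\dots$ it starts with $S_0=\emptyset$ and produces
$$(j_n,S_n)=N((j_{n-1},S_{n-1}),x_n).$$
It is a learner *for* a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, all these values are defined, each memory $S_n$ is a subset of $(S_{n-1}\cup\{x_n\})-\{\#\}$, and the conjectures $j_n$ converge to an index for $L$. It is *$d$-forgetful* if on all these texts
$$\operatorname{card}S_n\geq\operatorname{card}S_{n-1}-d\quad\text{for all }n\ge1.$$
The $0$-forgetful learners are the *cumulative* learners of [5].

**Definition 4 (Learning Criteria).**

1. $\mathbf{Bem}_k$ consists of the classes with a partial computable learner that stores at most $k$ data [11].
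2. $\mathbf{OBem}_a$ consists of the classes with a partial computable learner that also maintains, and can read, a counter $a=a_0\geq_{\mathcal O}a_1\geq_{\mathcal O}\cdots$. Here $a_n<_{\mathcal O}a_{n-1}$ exactly if $S_n$ has more elements than each earlier memory [5].
3. $\mathbf{Bem}^d_k$ and $\mathbf{OBem}^d_a$ are obtained by requiring the learner to be $d$-forgetful.
4. $\mathbf{BitBem}_k$ is defined like $\mathbf{Bem}_k$, except that the learner also has one bit, initially 0, which it may read and rewrite at each step. The bit need not converge.

Unless a bit is mentioned, a learner has none. From now on, $X$ denotes the set of even numbers.

**Definition 5 (Hoarding).** A learner for a class containing $X$ *hoards* if, for every finite sequence $\rho$ in $X$, there is a constant $c$ such that for each $n\geq|\rho|$ some extension of $\rho$ in $X$ of length $n$ leaves the learner with at least $n-c$ stored data.

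**Lemma 6.** *Let $a\in\mathcal O$ and $k,d\in\mathbf N$. The following hold, and they also hold with all references to $d$ omitted.*

1. *If $k\leq\mathcal O[a]$, then $\mathbf{Bem}^d_k\subseteq\mathbf{OBem}^d_a$, with equality if $k=\mathcal O[a]$.*
2. *If $X\in\mathcal L$ and every $d$-forgetful learner for $\mathcal L$ hoards, then $\mathcal L\notin\mathbf{OBem}^d_a$.*

*Proof.* We argue as in [5, Lemma 7]. A $\mathbf{Bem}_k$-learner can be given a counter that starts at $a$ and equals $\underline{k-m}$ when the largest memory size so far is $m\geq1$. Conversely, a counter changes only finitely often on a text, so it can be padded into the conjecture. Neither change affects the stored sets. This proves item 1.

It also shows that a class in $\mathbf{OBem}^d_a$ has a $d$-forgetful learner whose memory is bounded on each text for a member of the class. A learner that hoards has unbounded memory on some text for $X$: alternately append the next even number and an extension that raises the memory above all its previous sizes. This proves item 2. ∎

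## 4. Canonical Behaviour of Learners

We first turn any way of updating a memory into a learning problem. We then show that a learner that does not hoard can be made to follow a finite table of order-invariant instructions.

**Definition 7 (Class $\mathcal C(\mu)$).** A *state* is a pair $(S,\beta)$ with $S\subseteq X$ finite and $\beta\in\{0,1\}$. A *rule* is a total computable function $\mu$ taking a state $(S,\beta)$ and a datum $x\in X$ to a state $(S',\beta')$ with $S'\subseteq S\cup\{x\}$. It starts in $(\emptyset,0)$.

For finite $D\subseteq X$, let $\operatorname{Reach}(D)$ be the set of states in which $\mu$ ends on listings of $D$. We say that $\mu$ *separates* $D$ from $D'$ if $\operatorname{Reach}(D)\cap\operatorname{Reach}(D')=\emptyset$. The class $\mathcal C(\mu)$ consists of $X$ and, for every separated pair $(D,D')$, the two languages
$$D\cup\{q\}\quad\text{and}\quad D'\cup\{q\},\qquad\text{where }q=2\langle D,D'\rangle+1.$$

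One can compute $\operatorname{Reach}(D)$ by searching the finite graph of pairs (set of data read so far, current state). Hence $\mathcal C(\mu)$ is an indexed family.

**Lemma 8 (Reduction Lemma).** *Let $\mu$ be a rule.*

1. *$\mathcal C(\mu)$ has a computable learner with one bit whose memory and bit always form the state of $\mu$ on the even data read so far. If the bit of $\mu$ changes at most once on each sequence, the learner needs no bit.*
2. *Let $N$ be a learner for $\mathcal C(\mu)$. Every finite sequence in $X$ has an extension $\sigma$ in $X$ with the following two properties. The conjecture of $N$ is the same on all extensions of $\sigma$ in $X$. If $N$ has the same memory after two such extensions, then $\mu$ does not separate their contents.*

*Proof.* 1. The learner runs $\mu$ on the even data. It conjectures $X$ until it reads an odd number $q$ coding a separated pair $(D,D')$. From then on it keeps $q$ padded into its conjecture. The conjecture is a fixed index for $D\cup\{q\}$ if the current state is in $\operatorname{Reach}(D)$, and a fixed index for $D'\cup\{q\}$ otherwise. Once all members of a finite target have appeared, this conjecture is correct and no longer changes. A bit that changes at most once can be padded into the conjecture as well.

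2. The locking sequence argument of Blum and Blum [2] gives $\sigma$ with the first property. Suppose that $N$ has the same memory after extensions $\tau,\tau'$ whose contents form a separated pair, coded by $q$. Then $N$ converges to the same index on $\tau\,q\,\#^\infty$ and $\tau'\,q\,\#^\infty$. These are texts for different members of $\mathcal C(\mu)$, a contradiction. ∎

Every $\mathcal C(\mu)$ also has a computable cumulative learner, which stores all even data and compares them with $D$.

We regard $2\langle\ell,v\rangle\in X$ as vertex $v$ of the $\ell$-th copy of $G$, and call $\ell$ its *level*. Data of one level are ordered, and joined by edges, as in $G$. There are no edges between levels.

**Definition 9 (Scanners).** A *scanner* is an algorithm that reads elements of a linear order and updates a state $(S,\beta)$ as a rule does. Its decisions depend only on $\beta$ and on the relative order of the members of $S$ and the current datum. Its state after a first datum $x$ is $(\{x\},0)$, and afterwards $S$ is never empty.

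When the scanner reads $x$ in state $(S,\beta)$, it *sees* the set $S\cup\{x\}$. It *catches* a finite ordered graph $H$ if on every listing of the vertices of $H$ it sees a set containing an edge.

A scanner $\pi$ yields a rule $\mu_\pi$. Given $(S,\beta)$ and $x$, let $S_x$ be the set of members of $S$ that have the level of $x$. The rule applies the first of the following cases that holds.

1. If $S$ contains a datum of higher level than $x$, the state is unchanged.
2. If $S\neq\emptyset$ and $S_x=\emptyset$, the new state is $(\{x,y\},0)$, where $y$ is the least number in $S$.
3. If $S_x\cup\{x\}$ contains an edge, the rule stores only the two ends of the first such edge.
4. Otherwise it applies $\pi$ to $(S_x,\beta)$ and $x$.

Thus the memory of $\mu_\pi$ contains an edge exactly if $\pi$ sees an edge on the subsequence of data of the highest level read so far.

We next describe order-invariant behaviour. A *table* over a finite set $J_0$ is a function $\Theta$ that assigns, to each $J\subseteq J_0$, $s\in\mathbf N$ and $i\in\{1,\dots,s+1\}$, a pair $(J',R)$ with $J'\subseteq J$ and $R\subseteq\{1,\dots,s+1\}$.

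A *run* is a finite sequence $w=(x_1,\dots,x_T)$ of distinct rationals. Starting from $J_0$ and $U_0=\emptyset$, the table determines sets $J_t$ and $U_t$ as follows. The *move* at time $t$ is the rank $i$ of $x_t$ in $U_{t-1}\cup\{x_t\}$. If $\Theta(J_{t-1},\operatorname{card}U_{t-1},i)=(J',R)$, then $J_t=J'$, and $U_t$ consists of the members of $U_{t-1}\cup\{x_t\}$ whose rank is in $R$. The members of $U_t$ are *held* at time $t$, and the other members of $U_{t-1}\cup\{x_t\}$ are *dropped*. The *size* of $w$ is $\operatorname{card}U_T$.

We say that $x_t$ is *born* at time $t$, and that the members of $U_{t-1}\cup\{x_t\}$ are *alive* at time $t$. Let $H(w)$ be the ordered graph on the data of $w$ in which two data are adjacent if and only if they are never alive at the same time. Equivalently, one of them is dropped before the other is born.

**Lemma 10 (Canonical Form Lemma).** *Let $\pi$ be a scanner, and let $N$ be a learner for $\mathcal C(\mu_\pi)$ that does not hoard. There are a table and a run $p$ such that the following hold.*

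1. *There is no run $w$ for which $\pi$ catches $H(w)$.*
2. *The set $J_t$ does not change after $p$, on any extension of $p$.*
3. *The set $\Sigma$ of sizes of extensions of $p$ is finite. Every extension of $p$ can be extended to reach any prescribed size in $\Sigma$.*
4. *If $N$ is $d$-forgetful, then no move after $p$ lowers the size by more than $d$.*

*Proof.* Let $\rho$ witness that $N$ does not hoard, and extend it to $\sigma$ as in Lemma 8. Let $h$ and $J_0$ be the conjecture and the memory of $N$ after $\sigma$. Let $F$ be the content of $\sigma$, and choose a level $\ell$ above all levels in $F$.

We colour each set $Y=\{y_1<\dots<y_{s+1}\}$ of level $\ell$ by a function defined on the pairs $(J,i)$ with $J\subseteq J_0$ and $1\le i\le s+1$. Its value is $(J',R)$ if
$$N\big((h,\;J\cup(Y-\{y_i\})),\;y_i\big)$$
has memory $J'\cup\{y_r:r\in R\}$ with $J'\subseteq J$. If this expression is undefined or its memory is not of that form, the value is $(\emptyset,\emptyset)$. For each $s$ there are finitely many colours.

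By Corollary 2, the subgraph $G^m$ on the first $m$ vertices of $G$ has a copy in level $\ell$ in which independent sets of equal cardinality have equal colours. Let $\chi_m(s)$ be the colour of those of cardinality $s+1$. For fixed $s$, it is defined for all large $m$. Choose infinite sets $I_0\supseteq I_1\supseteq\cdots$ such that $\chi_m(s)$ is defined and constant for $m\in I_s$. Let $\Theta(\cdot,s,\cdot)$ be this constant value.

A graph with $s+1$ vertices embeds in $G^m$ for some $m\in I_s$. So every finite ordered graph has a *good* copy in level $\ell$, meaning one in which all nonempty independent sets have the colours prescribed by $\Theta$. Induction on $t$ gives the following.

> $(*)$ Let $y_1,\dots,y_T$ lie in a good copy and be ordered like the data of a run. Suppose that, at each time, the $y$'s corresponding to the data alive form an independent set. Then the memory of $N$ after $\sigma\,y_1\cdots y_t$ consists of $J_t$ and the $y$'s corresponding to $U_t$.

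For item 1, suppose that $\pi$ catches $H(w)$, where $w=(x_1,\dots,x_T)$. For each datum $x\notin U_T$, add to $H(w)$ an isolated vertex $x'$ immediately after $x$ in the order. For $x\in U_T$ put $x'=x$. Identify the enlarged graph with a good copy of it, and let
$$D=\{x_1,\dots,x_T\},\qquad D'=\{x'_1,\dots,x'_T\}.$$
Data alive at the same time are non-adjacent by definition. In particular $U_T$ is independent, and hence so is $D'$. Thus $(*)$ applies to both sequences, and $N$ has memory $J_T\cup U_T$ after both $\sigma\,x_1\cdots x_T$ and $\sigma\,x'_1\cdots x'_T$. But $\mu_\pi$ ends with an edge in its memory on every listing of $F\cup D$, and on no listing of $F\cup D'$. This contradicts Lemma 8.

For item 2, choose a run $p$ whose final set $J_{|p|}$ is as small as possible. From then on, the effect of a move depends only on the current size. By $(*)$, applied to graphs without edges, $N$ realizes every run. This gives item 4.

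Suppose that extensions of $p$ have unbounded size. A move raises the size by at most one. So for every $s$ at least the size of $p$, some move leads from size $s$ to size $s+1$. Chaining these moves gives, for each $m$, a run of length $|p|+m$ and size at least $m$. By $(*)$, the condition of Definition 5 then holds for $\rho$ with $c=|\sigma|+|p|$, a contradiction.

So only finitely many sizes occur. Replace $p$ by an extension from which the set of reachable sizes is minimal under inclusion. Then item 3 holds. ∎

Given such a table, we consider only moves made after $p$. A sequence of moves that starts at size $s$ can be carried out from every extension of $p$ of size $s$, because the rationals are dense. It induces a *rank map*, which sends the initial rank of a held datum to its final rank, and is undefined if the datum is dropped. This is an order-preserving partial injection that depends only on $s$ and the moves. A *loop at $s$* is a nonempty sequence of moves leading from size $s$ back to size $s$.

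**Lemma 11 (Loop Lemma).** *Suppose that a loop at $s$ is applied repeatedly.*

1. *A held datum whose rank is not fixed by the rank map is dropped within $s$ applications.*
2. *A datum born during one application is dropped within $s$ further applications.*

*Proof.* The orbit of a non-fixed point under an order-preserving partial injection of $\{1,\dots,s\}$ is strictly monotone, so it has at most $s$ terms. This proves item 1. At the end of an application, the fixed ranks are occupied by the data that occupied them at its start. So item 2 follows from item 1. ∎

## 5. Forgetting Hierarchy Theorem

For $d\in\mathbf N$ we define a scanner $\pi_d$ that does not use its bit. With memory $S\neq\emptyset$ and datum $x$, its new memory is
$$
\begin{cases}
\{x,\max S\} & \text{if } x<\min S,\\
S\cup\{x\} & \text{if } x>\max S\text{ and }\operatorname{card}S<d+3,\\
(S-\{\max S\})\cup\{x\} & \text{if } x>\max S\text{ and }\operatorname{card}S\ge d+3,\\
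S & \text{otherwise.}
\end{cases}
$$
Thus $\pi_d$ always stores the least and the greatest datum read so far. Until the next change of the minimum, it also retains the datum that was greatest when the current minimum arrived, together with the next $d$ maxima.

At size $s$ we call $s+1$ the *top move* and $1$ the *bottom move*. Both main theorems rest on the next lemma. It concerns periodic runs in which at most $d$ large data per period can be set aside for a long time, whereas $\pi_d$ sets aside $d+1$ consecutive maxima.

**Lemma 12 (Trap Lemma).** *Consider a table and a run $p$ satisfying items 2 and 3 of Lemma 10. Let $d\in\mathbf N$ and $s\in\Sigma$. Let $\kappa$ and $\lambda$ be loops at $s$, where $\kappa$ consists of top moves. The following holds for every sufficiently large multiple $n$ of $|\kappa|$.*

*Let $w$ be a run that, starting from an extension of $p$ of size $s$, goes through $K=2s+3$ consecutive periods and possibly continues afterwards. Each period consists of a stretch of $n$ moves, obtained by repeating $\kappa$, followed by $\lambda$. Let $A,B,D$ be sets of data of $w$, with $A\cup B\subseteq D$, that satisfy the following conditions.*

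- **(A)** *$A$ consists of all data born in the stretches and, in each period, at most $d$ of the data born during $\lambda$. Each member of $A$ is larger than all other data of $w$, except for the members of $A$ born later.*
- **(B)** *$B$ consists of data born during these applications of $\lambda$, at least one in each period. Each member of $B$ is smaller than all other members of $D$, except for the members of $B$ born later.*

*Then $\pi_d$ catches the subgraph of $H(w)$ induced on $D$.*

*Proof.* Put $c=(s+1)|\kappa|$ and assume $n>2c$. Let period $i$ occupy the times $t_i+1,\dots,t_{i+1}$, so that its stretch ends at time $t_i+n$.

A top move puts nothing below a held datum. So the ranks fixed by $\kappa$ form an initial segment $\{1,\dots,j\}$, possibly empty. Let $P_i$ consist of the $j$ least members of $U_{t_i}$. They remain the $j$ least data held throughout stretch $i$.

*Claim 1. If $t_i+c\leq t\leq t_i+n$, then every datum alive at time $t$ is in $P_i$ or is born after time $t-c$.*

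Let $x\notin P_i$ be born by time $t-c$. Let $t'$ be the first time of the form $t_i+m|\kappa|$, with $m\geq0$, by which $x$ has been born. Then $t'\leq t-c+|\kappa|-1$. If $x\in U_{t'}$, its rank is not fixed by $\kappa$. By Lemma 11, $x$ is dropped by time $t'+s|\kappa|\leq t-1$.

*Claim 2. Data born in periods $i$ and $i'$ are adjacent if $i'\geq i+s+1$.*

This is item 2 of Lemma 11, applied to the loop formed by a whole period.

For $1\le i<K$, call the time interval $V_i=(t_i+n-c,\;t_{i+1}]$ a *window*. The windows are disjoint.

*Claim 3. Every member of $A\cap P_K$ is born in a window, and at most $d$ of them are born in the same window.*

Since $A\cap P_1=\emptyset$, each member of $A\cap P_K$ lies in $P_{i+1}-P_i$ for some $i<K$. A member of $P_{i+1}-P_i$ is held at time $t_i+n$ or is born during the following application of $\lambda$. By Claim 1 it is born in $V_i$. It remains to show that $A\cap(P_{i+1}-P_i)$ has at most $d$ elements.

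Let $Y$ be the set of data held at time $t_i+n$ or born during that application of $\lambda$, and let $Y_0=P_i\cup(Y-A)$. By (A) and the choice of $P_i$, the set $Y_0$ is an initial segment of $Y$ with at least $j+|\lambda|-d$ elements. Since $\lambda$ is a loop, it drops exactly $|\lambda|$ data. So at least $j-d$ members of $Y_0$ are held at time $t_{i+1}$, and at most $d$ members of $P_{i+1}$ lie outside $Y_0$. This proves Claim 3.

Now suppose that $\pi_d$ sees no edge on some listing of $D$. When a datum is read, it is seen together with the current minimum and the current maximum. Therefore:

> $(**)$ If $x\in D$ is adjacent to all members of $D$ that are at least $y$, then $x$ is read before any of them. The same holds with "at most" in place of "at least".

Call a datum a *record* if at some moment it is the greatest datum read so far.

*Claim 4. If the times $t$ and $t+c$ belong to the same stretch, then some record in $A$ is born in $[t,t+c)$.*

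Let $x$ and $y$ be the data born at times $t$ and $t+c$. By Claim 1, $x$ is dropped before $y$ is born. By (A), it is adjacent to all members of $D$ that are at least $y$. By $(**)$, the maximum right after $x$ is first read is at least $x$ and less than $y$. This is the required record.

Choose $b^*\in B$ born in period $s+2$. By Claim 2, (A) and $(**)$, the datum $b^*$ is read before any member of $A$ from period $K$. By Claim 2, (B) and $(**)$, the first datum of period 1 is read before any datum that is at most $b^*$. Hence, whenever the maximum is a member of $A$ from period $K$, the following hold:

- The minimum is in $B$, and it changes at most $\operatorname{card}B\leq K|\lambda|$ more times.
- When this minimum was first read, the maximum was already in $A$.

By Claim 4, the number of records born in $(t_K+c,\;t_K+n]$ is at least $n/c-3$. Put $m=c+d+1$, and let $n$ be so large that
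$$n/c-3\geq(K|\lambda|+1)\,m.$$
Then there are consecutive records $r_1<\dots<r_m$, born in this interval, such that the minimum has the same value $b$ from the first reading of $r_1$ to that of $r_m$.

Right after $b$ was first read, the memory of $\pi_d$ was $\{b,z_0\}$ for a record $z_0\in A$. Let $z_1<\dots<z_d$ be the next $d$ records. Since $z_0<r_1$, we have $z_d<r_{d+1}$. The scanner retains $z_0,\dots,z_d$ as long as $b$ is the minimum, so it sees them together with $r_m$.

Let $t$ be the birth time of $r_m$. The records $r_{d+1},\dots,r_m$ are $c+1$ data with increasing birth times, so $z_0,\dots,z_d$ are born before time $t-c$. They are not adjacent to $r_m$, so they are alive at time $t$. By Claim 1, they all belong to $P_K$.

For $d=0$ this already contradicts Claim 3. For $d>0$, Claim 3 gives consecutive records $z_e,z_{e+1}$ born in windows $V_i,V_{i'}$ with $i<i'$. By Claim 4, some record in $A$ is born during the first $c$ steps of stretch $i+1$. As $n>2c$, these steps lie after $V_i$ and before $V_{i'}$. This record lies strictly between $z_e$ and $z_{e+1}$, a contradiction. ∎

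**Theorem 13 (Forgetting Hierarchy Theorem).** *For every $d\in\mathbf N$ there is an indexed family $\mathcal L_d\in\mathbf{Bem}^{d+1}_{d+3}$ all of whose $d$-forgetful learners hoard. Consequently,*
$$\mathbf{Bem}^{d+1}_{d+3}\not\subseteq\bigcup_{a\in\mathcal O}\mathbf{OBem}^d_a.$$

*Proof.* Let $\mathcal L_d=\mathcal C(\mu_{\pi_d})$. The rule $\mu_{\pi_d}$ uses no bit and stores at most $d+3$ data. It never empties its memory, and from a memory of size at least 3 it passes to one of size at least 2. So $\mathcal L_d\in\mathbf{Bem}^{d+1}_{d+3}$ by Lemma 8.

Suppose that some $d$-forgetful learner for $\mathcal L_d$ does not hoard, and apply Lemma 10. For $u\in\Sigma$, let $\operatorname{top}(u)$ and $\operatorname{bot}(u)$ be the sizes after the top move and the bottom move. Define $g:\Sigma\to\Sigma$ by
$$g(u)=\begin{cases}\operatorname{bot}(u)&\text{if }u\text{ lies on a cycle of }\operatorname{top},\\ \operatorname{top}(u)&\text{otherwise.}\end{cases}$$
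Then $u-d\leq g(u)\leq u+1$.

Take a cycle of $g$, with least element $u_0$ and greatest element $u_1$. To get from $u_0$ to $u_1$, the cycle must step from $u$ to $u+1$ for each $u_0\leq u<u_1$. Hence it is $u_0,u_0+1,\dots,u_1$, with $g(u_1)=u_0$, and its length is at most $d+1$. It contains an element $s$ that lies on a cycle of $\operatorname{top}$, since otherwise it would itself be a cycle of $\operatorname{top}$.

We thus have two loops at $s$. The first, $\kappa$, consists of top moves. The second, $\lambda$, follows the cycle of $g$. It consists of a bottom move followed by at most $d$ moves, each of them a top or a bottom move.

Extend $p$ to size $s$ and carry out the periods of Lemma 12, obtaining a run $w$. Realize each top move by a datum above all earlier data, and each bottom move by a datum below all earlier data. (At size 0, where the two moves coincide, use the name under which the move was chosen.) Let $A$ and $B$ be the sets of data of these two kinds, and let $D$ consist of all data of $w$. Conditions (A) and (B) hold. So $\pi_d$ catches $H(w)$, contrary to Lemma 10.

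The last assertion follows from Lemma 6. ∎

## 6. Learning with One Extra Bit

The proof of Theorem 13 used the limit on forgetting to find a short loop. Without such a limit, a learner can use the size of its memory as a counter. We show that this counter cannot serve two independent tasks at once.

**Theorem 14 (One Bit Theorem).** *There is an indexed family in $\mathbf{BitBem}_7$ all of whose learners without a bit hoard. Consequently,*
$$\mathbf{BitBem}_7\not\subseteq\bigcup_{a\in\mathcal O}\mathbf{OBem}_a.$$

*Proof.* We define a scanner $\pi_*$. It stores all data until it has five distinct ones. Their median $r$, called the *pivot*, is kept for good. From then on the scanner runs $\pi_0$ on the data above $r$, and the mirror image of $\pi_0$ on the data below $r$. Each copy starts with the two data on its side, which is the state it would have reached by itself.

Each copy stores two or three data. So the pivot is the median of the memory when the memory has size 5 or 7. At size 6, the bit records which side has three data. Thus $\pi_*$ is a scanner, and it sees an edge whenever one of the copies does. By Lemma 8, $\mathcal C(\mu_{\pi_*})\in\mathbf{BitBem}_7$.

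Suppose that some learner for this class does not hoard, and apply Lemma 10. We construct a run $w$ such that $\pi_*$ catches $H(w)$. Let $s=\min\Sigma$. We may replace $p$ by any of its extensions.

1\. Call a datum *permanent* for a run if it is held at the end of every extension of that run. Replace $p$ by an extension with as many permanent data as possible, and let $E$ be the set of these data. Then $E$ is the set of permanent data of every extension of $p$.

Since $\Sigma$ is finite, we can extend $p$ until some datum is dropped, say at time $t_0$. Extend further until all data outside $E$ that were born by time $t_0$ have been dropped, one after another. Then add five more data, and extend to size $s$. Call the result $p$ again.

For every extension $w$ of $p$, each datum outside $E$ has a neighbour in $H(w)$. If it is born after $t_0$, it is adjacent to the datum dropped at time $t_0$. Otherwise it is adjacent to the five added data.

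2\. By Lemma 11, every loop at $s$ fixes the rank of each $r\in E$. So $r$ has the same rank $\operatorname{rk}(r)$ in the held set of every extension of $p$ of size $s$. A move $i$ at size $s$ places the new datum above $r$ if $i>\operatorname{rk}(r)$, and below $r$ otherwise. Call the move *growing* if it leads to size $s+1$. By the minimality of $s$, every other move is a loop by itself.

No $r\in E$ has growing moves on both sides. Otherwise, after one such move $r$ would have rank $\operatorname{rk}(r)$, and after another it would have rank $\operatorname{rk}(r)+1$. By Lemma 10, some sequence of moves leads from size $s+1$ back to size $s$. It completes both growing moves to loops, so its rank map sends both ranks to $\operatorname{rk}(r)$. But rank maps are injective.

Let $E^+$ consist of those $r\in E$ with no growing move above them, and let $E^-=E-E^+$. Then $E^+$ is a final segment of $E$, and the members of $E^-$ have no growing move below them.

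3\. If $E^+\neq\emptyset$, extend $p$ by the periods of Lemma 12, with $d=0$ and the following loops. The loop $\kappa$ is the single top move, realized by a datum above all earlier data. The loop $\lambda$ makes the move $\operatorname{rk}(r)+1$ for each $r\in E^+$ in turn. This move is realized by a datum *immediately above* $r$, that is, above $r$ and below all earlier data that exceed $r$. None of these moves is growing, so $\kappa$ and $\lambda$ are indeed loops.

Afterwards, if $E^-\neq\emptyset$, carry out the mirror image of this construction. It uses data below all earlier data, and data immediately below the members of $E^-$. Let $w$ be the resulting run.

Fix $r\in E^+$. Let $D$ be the set of data of $w$ above $r$. Let $A$ be the set of data born in the stretches of the first construction, and let $B$ be the set of data that it inserts immediately above $r$.

Condition (A) holds, because a datum inserted immediately above a member of $E^+$ lies below all earlier members of $A$, and the data of the second construction lie below all of $E^+$. For (B), each member of $B$ is smaller than all earlier members of $D$. A later member of $D-B$ is in $A$ or is inserted above some $r'\in E^+$ with $r'>r$. In both cases it is larger than every member of $B$.

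By Lemma 12, $\pi_0$ catches the part of $H(w)$ above $r$. Symmetrically, for each $r\in E^-$, the mirror image of $\pi_0$ catches the part of $H(w)$ below $r$.

4\. Consider any listing of $H(w)$, and let $r$ be its pivot. If $r\in E$, then by step 3 one of the two copies sees an edge. Otherwise $r$ has a neighbour by step 1. All data read before the first occurrence of $r$ are still stored at that moment, and $r$ is stored ever after. So $\pi_*$ sees $r$ together with this neighbour.

Thus $\pi_*$ catches $H(w)$, contrary to Lemma 10. The last assertion follows from Lemma 6. ∎

## 7. Classification for All Ordinal Bounds

Theorem 13 applies to all memory bounds from $d+3$ upwards. We now treat the smaller ones. The first proof replays earlier data to a simulated learner, an idea that Kötzing and Seidel [9] use to eliminate memory states.

**Proposition 15.** *For $k\geq1$, every class in $\mathbf{Bem}_k$ has a $\mathbf{Bem}_k$-learner that never passes from a nonempty memory to the empty one. Hence $\mathbf{Bem}^{k-1}_k=\mathbf{Bem}_k$.*

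*Proof.* Let $M$ be a $\mathbf{Bem}_k$-learner with initial conjecture $j_0$. The new learner $N$ has a conjecture $\mathsf{pad}(h,\gamma)$, where $\gamma\in\{0,1,2\}$, and a memory $U$. These represent the configuration $(h,S)$ of $M$, where $S=\emptyset$ if $\gamma=1$, and $S=U$ otherwise. Initially $h=j_0$, $\gamma=1$ and $U=\emptyset$. On input $x$, the learner $N$ computes $(h',S')=M((h,S),x)$ and acts as follows.

1. If $S'=\emptyset$, $h'=h$ and $\gamma=2$, it changes nothing.
2. If $S'=\emptyset$ and case 1 does not apply, it conjectures $\mathsf{pad}(h',1)$ and keeps $U$.
3. If $S'\neq\emptyset$, it stores $S'$. It conjectures $\mathsf{pad}(h',2)$ if $h'=h$ and $\gamma\neq0$, and $\mathsf{pad}(h',0)$ otherwise.

Fix a text for a language $L$ of the class. By induction we construct sequences $\tau_0,\tau_1,\dots$, each a proper extension of the previous one, with three properties:

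- The content of $\tau_n$ is that of the first $n$ inputs.
- After $\tau_n$, the learner $M$ is in the configuration $(h,S)$ represented by $N$.
- If $\gamma\neq0$, then $M$ is in configuration $(h,\emptyset)$ after some prefix of $\tau_n$.

Let $\tau_0$ be empty. In cases 2 and 3, let $\tau_{n+1}=\tau_n\,x$. In case 1, write $\tau_n=\eta\,\theta$, where $M$ is in configuration $(h,\emptyset)$ after $\eta$, and let $\tau_{n+1}=\tau_n\,x\,\theta$. After $\tau_n\,x$ the learner $M$ is again in $(h,\emptyset)$, so $\theta$ returns it to $(h,S)$. In each case the three properties are preserved. In particular, all calls to $M$ are defined.

The union of the $\tau_n$ is a text for $L$, so $h$ converges to an index for $L$. While $h$ is constant, $\gamma$ does not decrease. Hence $N$ converges to an index for $L$. ∎

The case $k=2$ of the next proposition is Theorem 18 of [5], whose class we adapt.

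**Proposition 16.** *For $k\geq2$, $\mathbf{Bem}^{k-2}_k\neq\mathbf{Bem}^{k-1}_k$.*

*Proof.* In this proof each level is a copy of $G_{k+1,k-1}$. So each set $Y$ of $k+1$ data of one level has a label $\operatorname{lab}(Y)\in\{1,\dots,k-1\}$.

We define a rule $\mu$. It ignores data below the highest level read so far. When a new highest level appears, it keeps one previously stored datum, if there is one, as a marker. Let $Y$ be the set of data of the highest level read so far. There are three phases.

1. While $\operatorname{card}Y<k$, the rule stores $Y$ and the marker.
2. When $\operatorname{card}Y=k$, it stores just $Y$.
3. When $\operatorname{card}Y$ reaches $k+1$, it stores the $\operatorname{lab}(Y)$ least members of $Y$ and ignores all further data of this level.

The bit is set to 1, for good, when a marker is first stored or phase 2 is first reached. The state then determines the phase. Phase 1 holds exactly if the bit is 0 or the memory meets two levels, and phases 2 and 3 differ in the size of the memory. The rule stores at most $k$ data and never empties its memory. By Lemma 8, $\mathcal C(\mu)\in\mathbf{Bem}^{k-1}_k$.

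Suppose that $N$ is a $(k-2)$-forgetful learner for $\mathcal C(\mu)$ with at most $k$ cells. Take $\sigma$ as in Lemma 8, let $J_0$ be the memory after $\sigma$, and work in a level above those in $\sigma$. For a finite set $Y$ of this level, let $m(Y)$ be the memory of $N$ after reading $\sigma$ and then $Y$ in increasing order. Lemma 8 gives two facts.

- (i) If $\operatorname{card}Z=k$, and $Y\neq Z$ has $k$ or $k+1$ elements, then $m(Y)\neq m(Z)$.
- (ii) If $Y$ and $Y'$ have $k+1$ elements and different labels, then $m(Y)\neq m(Y')$.

Colour a set $Z$ with fewer than $k$ elements by $\operatorname{lab}(Y)$ if $Z=m(Y)$ for some $Y$ with $k+1$ elements, and by 0 if there is no such $Y$. This is well defined by (ii). Colour a set $Z$ with $k$ elements by the set $m(Z)\cap J_0$ together with the ranks in $Z$ of the members of $m(Z)\cap Z$. Give all larger sets colour 0.

By Corollary 2 there is a set $V$, in which all $k-1$ labels occur, such that the colour of a subset with at most $k$ elements depends only on its cardinality.

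For each $i\leq k$, the set $V$ has two $k$-element subsets that differ only in their element of rank $i$. By (i), the common colour of the $k$-element subsets must include rank $i$. Hence $m(Z)=Z$ for all $k$-element sets $Z\subseteq V$.

Now let $Y\subseteq V$ have $k+1$ elements. Before reading the last of them, $N$ stores exactly the other $k$. So $m(Y)\subseteq Y$, and $\operatorname{card}m(Y)\geq2$ because $N$ is $(k-2)$-forgetful. If $Z=m(Y)$ had $k$ elements, then $m(Y)=m(Z)$ would contradict (i). Thus $2\leq\operatorname{card}m(Y)\leq k-1$.

The colour of $m(Y)$ is $\operatorname{lab}(Y)$, and it is determined by $\operatorname{card}m(Y)$. This is impossible, as there are $k-1$ labels and only $k-2$ cardinalities. ∎

**Theorem 17 (Classification Theorem).** *For all $a\in\mathcal O$ and $d\in\mathbf N$, the following are equivalent.*

1. $\mathbf{OBem}^d_a\neq\mathbf{OBem}^{d+1}_a$.
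2. $\mathbf{OBem}^d_a\neq\mathbf{OBem}_a$.
3. $\mathcal O[a]\geq d+2$.

*In particular, cumulative memory restricts $\mathbf{OBem}_a$-learning if and only if $\mathcal O[a]\geq2$.*

*Proof.* Clearly 1 implies 2. If $\mathcal O[a]=0$, no data are stored, and 2 fails. If $1\leq\mathcal O[a]\leq d+1$, then 2 fails by Proposition 15 and Lemma 6. So 2 implies 3. Finally, in view of Lemma 6, statement 1 follows from Proposition 16 if $\mathcal O[a]=d+2$, and from Theorem 13 if $\mathcal O[a]\geq d+3$. ∎

## 8. Conclusion

The criteria $\mathbf{Bem}_k$ and $\mathbf{OBem}_a$ measure how many examples a learner stores. We have found two resources that this measure does not capture: the number of examples by which the memory may shrink in one step, and a single bit kept beside the examples. Withdrawing one unit of either can raise the memory needed for an indexed family from a constant to all but $O(1)$ of the input. The obstruction is combinatorial, so it applies equally to noncomputable learners and does not depend on ordinal notations. We have also determined exactly which ordinal bounds make cumulative memory, or any other fixed limit on forgetting, restrictive.

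Some thresholds remain unknown. One cell can always be used cumulatively, while three cells can defeat every cumulative learner with an ordinal bound. We do not know whether two cells can do so. Nor do we know the least number of cells for which Theorem 14 holds. Finally, one may ask whether, in the presence of stored examples, each additional memory state is again worth more than every ordinal bound.
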